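# Counting Interactions: Duality and Entropy Concentration for the Principle of Maximum Causal Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The classical argument for maximum entropy is a count: almost all sequences that satisfy a set of empirical constraints resemble the maximum entropy distribution. This work supplies the corresponding theory for maximum causal entropy. To any set of interactions with any known process we attach a random variable, its causal count. We prove that it is the least number of feasible action sequences over all hidden mechanisms for the known process, that it gives the exact performance of optimal feedback codes, and that its tail is the exact minimax tail of the causal log-loss. We then obtain entropy concentration, Sanov, and conditional limit theorems that select the maximum causal entropy distribution. For finite-state processes we determine the logarithm of the count up to a bounded error, including a logarithmic term created by feedback.**

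***Index Terms*—Maximum causal entropy, entropy concentration, conditional limit theorem, method of types, feedback, minimax prediction, finite blocklength.**

## I. Introduction

TWO arguments support the principle of maximum entropy. The first is predictive: its estimate minimizes the worst-case log-loss [21], [9]. The second is combinatorial: its estimate can be realized in overwhelmingly more ways than any other [12]. The second argument is made precise by Sanov's theorem and the conditional limit theorems [22], [2], [3], [8]. It explains why the estimate should describe data, and no entropy appears among its hypotheses.

Ziebart, Bagnell, and Dey [25] extended the first argument to an unknown process that interacts with a known one. Their principle of maximum causal entropy is now a standard basis for inverse optimal control. The second argument does not extend directly. Conditioning an interaction on a constraint also biases the known process, and the resulting policies count on good luck [25, Appendix C], [14]. The usual repair imposes the true dynamics on the answer as an additional constraint. Janzing [11], starting from a causal principle of insufficient reason, arrives at a different rule and questions the justification of this one. We know of no earlier theorem that identifies what maximum causal entropy counts.

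In this work, we count action sequences while holding the hidden randomness of the known process fixed. The result depends on how that randomness is attached to actions, and the known process leaves this open. We establish three results.

1. One attachment gives the least count. That count exactly solves a coding problem and a prediction problem, for every finite horizon, known process, and constraint set (Theorem 1).
2. The exponent of the least count is the maximum causal entropy. A single attachment attains this exponent for many constraints at once, and under it almost all feasible action sequences follow the maximum causal entropy policy (Theorems 2–5).
3. For finite-state processes, the logarithm of the least count has quantiles $\lambda n+\sigma\sqrt n\,\xi+\kappa\log n+O(1)$, where $\xi$ is a normal quantile and the three coefficients are explicit (Theorem 6).

The third result also gives a quantitative answer to the question in [25, Appendix C] of whether ordinary entropy maximization can reproduce the causal estimate. With the best hidden mechanism, it does so to within a total divergence of $\kappa\log n+O(1)$ over $n$ steps.

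## II. The Counting Task

Appendix A collects the notational conventions, and Appendix B contains all proofs.

### A. Motivating Example

In each of $n$ rounds, a sender selects one of two channels and then transmits a symbol. The safe channel offers two symbols. The risky channel tosses a fair coin and offers either one symbol or four. The maximum causal entropy policy selects each channel with probability $1/2$, and its entropy is $n\log 4$.

In what sense does this sender have $4^n$ ways to behave? There are $7^n$ transcripts. Only $3^n$ ways are guaranteed, and the expected number is $4.5^n$. If one coin is tossed in advance for each round, there are about $4.24^n$ ways.

Suppose instead that the $j$th *use* of the risky channel reads the $j$th coin. The sender's interactions have the same distribution as before. The number of ways is now

$$2^n\sum_{m=0}^n\binom nm2^{S_m}=4^{n+o(n)},$$

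where $S_m$ is the surplus of lucky coins among the first $m$. Our results show that no mechanism gives a smaller exponent, and that this phenomenon is general.

### B. Interaction Trees

We arrange the prefixes of an interaction $z=(x_1,y_1,\ldots,x_T,y_T)$ in a finite tree. At a **chance node** $h$, the known process selects a child $c$ with probability $P(c|h)>0$. At a **decision node**, a policy selects a child with probability $\pi(c|h)$. The two kinds of nodes need not alternate.

Let $P(h)$ and $\pi(h)$ be the products of the respective probabilities on the path to $h$. At a leaf, these are the causally conditioned probabilities $P(\mathbf x\|\mathbf y)$ and $\pi(\mathbf y\|\mathbf x)$. The interaction has distribution $P_\pi(z)=P(z)\pi(z)$, and its causal entropy is $\mathbb E_\pi[-\log\pi(z)]$.

For a reward $r$ on leaves, the **soft value** is defined by $V(z)=r(z)$ and

$$V(h)=\begin{cases}\sum_cP(c|h)V(c)&\text{at chance nodes,}\\ \log\sum_ce^{V(c)}&\text{at decision nodes.}\end{cases}\tag{1}$$

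Write $V_0$ for its value at the root, and let $\pi^*(c|h)=e^{V(c)-V(h)}$. Suppose that constraints $\mathbb E_\pi F=f$ have a strictly positive solution. Then the maximum causal entropy policy is $\pi^*$ for some reward $r=\theta^{\mathrm T}F$, and its entropy is $H^*=V_0-\theta^{\mathrm T}f$ [25, Theorems 3 and 4].

The **luck** $\Lambda(z)$ is the sum of $V(c)-V(h)$ over the chance steps leading to $z$. It is a sum of martingale differences under every policy. Telescoping gives

$$r(z)=V_0+\log\pi^*(z)+\Lambda(z).\tag{2}$$

### C. Realizations

*Definition 1:* A **response function** $\omega$ selects one child at each chance node. A node is **reachable** if the path to it agrees with $\omega$. A **realization** of the known process is a random response function under which each node $h$ is reachable with probability $P(h)$.

The reachable leaves, denoted $L(\omega)$, correspond one-to-one to action sequences. Every policy satisfies

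$$\sum_{z\in L(\omega)}\pi(z)=1.\tag{3}$$

Playing $\pi$ against any realization produces $P_\pi$, so interaction cannot tell realizations apart. For weights $w\ge0$ on leaves, we study

$$N_w(\omega)=\sum_{z\in L(\omega)}w(z).$$

When $w$ indicates a set $A$, this is the number $N_A$ of feasible action sequences. When $w=e^r$, it is the partition function of an ordinary maximum entropy model with deterministic dynamics $\omega$.

## III. The Causal Count

### A. Definition

*Definition 2:* Assign a random variable $Z_h$ to each node, up to distribution, as follows.

- At a leaf, $Z_z=w(z)$.
- At a chance node, the law of $Z_h$ is the mixture of the laws of the $Z_c$ with weights $P(c|h)$.
- At a decision node, the quantile function of $Z_h$ is the sum of the quantile functions of the $Z_c$.

The **causal count** $Z$ is the variable at the root.

### B. Counting, Coding, and Prediction

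Without a known process, the size of a set $A$ has two operational meanings. It is the number of messages that can be encoded in $A$, and its logarithm is the least worst-case log-loss on $A$. The causal count retains both.

A **feedback code** assigns a deterministic policy to each of $M$ equally likely messages. It succeeds if the resulting leaf lies in $A$ and a decoder that sees this leaf recovers the message.

*Theorem 1:* The following hold for every finite interaction tree, all weights $w\ge0$, and every $M>0$.

(a) *Counting.* In some realization, $N_w$ has the law of $Z$. In every realization,

$$\mathbb E\,u(N_w)\ge\mathbb E\,u(Z)\quad\text{for all nondecreasing concave }u.\tag{4}$$

(b) *Coding.*

$$\max_\pi\sum_zP(z)\min\{M\pi(z),w(z)\}=\mathbb E\min\{Z,M\}.\tag{5}$$

If $w$ indicates $A$ and $M$ is an integer, the best feedback code succeeds with probability exactly $\mathbb E\min\{Z/M,1\}$.

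(c) *Prediction.* With $q$ and $\pi$ both ranging over policies,

$$\min_q\max_\pi P_\pi\big(w(z)>Mq(z)\big)=\Pr(Z>M).\tag{6}$$

For an indicator, the event in Equation 6 says that the interaction is feasible and the predictor $q$ suffers causal log-loss above $\log M$. Part (c) is therefore a counterpart of the robustness theorem of [25] for constraints on individual sequences, and it is exact at every confidence level.

### C. Special Cases

Several earlier quantities are statistics of $Z$.

- Its mean, $\sum_zP(z)w(z)$, is the partition function used in control as inference [14].
- For an indicator, its least value is the width of Fremont and Seshia [6]. Work on stochastic versions of their problem replaced width with causal entropy [23].
- When $w$ is a maximized likelihood, its greatest value is the worst-case contextual Shtarkov sum [19], [16]. Equation 6 then gives every quantile of the minimax regret when contexts come from a known process.
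- For an indicator, $\Pr(Z>0)$ is the optimal probability of reaching $A$. This case, $M=1$ in parts (a) and (b), is the winnability theorem of Lanzenberger and Maurer [13], which is the closest precursor of Theorem 1.

Our proof uses the standard decomposition of comonotone sums [4]. Dynamic programming over quantiles also appears in [15].

### D. One Realization for Many Tasks

The realization in Theorem 1 depends on $w$. To remove this dependence, we extend the theorem of [13] to a sequence of events and an unbounded horizon.

*Theorem 2:* Consider a finitely branching interaction tree of finite or infinite depth. Let $B_1,B_2,\ldots$ be sets of nodes, and suppose that every policy visits $B_i$ with probability at most $\epsilon_i$. There is one realization such that, for every $j$,

$$\Pr\Big(\text{some node of }\bigcup_{i\ge j}B_i\text{ is reachable}\Big)\le\sum_{i\ge j}\epsilon_i.$$

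Typicality lemmas with feedback, such as that of [20], concern each fixed strategy. Theorem 2 makes them hold for all action sequences at once, including sequences chosen with knowledge of $\omega$. Information relaxations [1] remove the benefit of such knowledge by changing the reward. Here only the hidden mechanism changes.

*Corollary 1:* Given countably many weights $w_i$ on finite truncations of the tree, with causal counts $Z_i$ and thresholds $M_i>0$, one realization satisfies

$$\Pr(N_{w_i}>M_i\text{ for some }i)\le\sum_i\Pr(Z_i>M_i).$$

## IV. Entropy Concentration

### A. Arbitrary Known Processes

We begin with a finite-horizon statement that assumes neither stationarity nor a Markov property.

*Definition 3:* A **task** consists of constraints $\mathbb E_\pi F=f$ with solution $(\pi^*,\theta,H^*)$ as in Section II-B, together with a feasible set

$$A=\{z:\|F(z)-f\|_\infty\le\delta\}$$

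and a number $\epsilon\in(0,1)$ such that $P_{\pi^*}(A)\ge1-\epsilon$. Let $D^2$ be the largest sum of $(\max_cV(c)-\min_cV(c))^2$ over the chance nodes of a path. The **error** of the task is

$$\Delta=\|\theta\|_1\delta+D\sqrt{\tfrac12\log(2/\epsilon)}.$$

*Theorem 3:*

(a) In every realization, $N_A\ge\frac12e^{H^*-\Delta}$ with probability at least $1-4\epsilon$.

(b) The causal count of $A$ is at most $e^{H^*+\Delta}$ with probability at least $1-\epsilon$.

(c) For any countable list of tasks on the same known process, there is one realization in which, with probability at least $1-3\sum_i\epsilon_i$, every task satisfies

$$\tfrac12e^{H^*-\Delta}\le N_A\le e^{H^*+\Delta}$$

and

$$e^{-2\Delta}\pi^*(z)\le\frac1{N_A}\le2e^{2\Delta}\pi^*(z)\quad\text{for all }z\in A\cap L(\omega).\tag{7}$$

Equation 7 compares the uniform distribution on feasible action sequences with the maximum causal entropy policy, one sequence at a time. It bounds the fraction of those sequences lying in any set $E$ by a random variable of mean $2e^{2\Delta}P_{\pi^*}(E)$. This is a causal form of Grünwald's strong entropy concentration [8].

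For $n$ repetitions of a fixed problem with $\epsilon$ of order $n^{-2}$, the entropy $H^*$ is proportional to $n$, while $\Delta$ can be taken to be $O(\sqrt{n\log n})$.

### B. Repeated Interactions

Now repeat an arbitrary finite interaction for $n$ episodes. An explicit realization then serves all constraints.

*Definition 4:* The **tape realization** gives each chance node $h$ of the episode tree its own sequence of independent draws from $P(\cdot|h)$. The $j$th visit to $h$ reads the $j$th draw.

This is the familiar representation of a Markov chain by its successor sequences; see, for example, [5].

Let $\Gamma$ be a closed set of distributions on the leaves of one episode. Suppose that exactly one distribution $P_{\pi^*}$ maximizes causal entropy subject to $P_\pi\in\Gamma$, and let $H^*$ be the maximum. Strict concavity gives uniqueness whenever $\Gamma$ is convex and feasible. This covers all the equality and inequality constraints of [25, Definition 4], with no interior-point assumption.

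*Theorem 4:* Let $\delta_n\to0$ with $\delta_n\sqrt{n/\log n}\to\infty$. Call an action sequence feasible if the empirical distribution of its $n$ episodes is within $\delta_n$ of $\Gamma$. For almost every choice of tapes:

(a) The number of feasible action sequences is $e^{nH^*+o(n)}$.

(b) If a feasible action sequence is drawn uniformly, then for each fixed $m$ its first $m$ episodes converge in distribution to those obtained by playing $\pi^*$ against the same tapes.

Averaged over the tapes, the first $m$ episodes therefore converge to independent draws from $P_{\pi^*}$.

The uniform draw uses full knowledge of the tapes. Both the causality of the limiting policy and its entropy-maximizing form are conclusions of the theorem.

### C. A Single Long Interaction

The motivating example of [25] constrains pattern frequencies in one unending exchange. To treat this setting, let the known process emit $x$ with probability $g(x|p)$, where $p$ is the infinite past of symbol pairs. The alphabets are finite and the initial past is fixed.

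Let $\gamma_k$ be the largest total variation distance between $g(\cdot|p)$ and $g(\cdot|p')$ for pasts that agree in their last $k$ pairs. We assume fading memory:

$$\gamma_0<1,\qquad\sum_k\gamma_k<\infty.\tag{8}$$

Let $\mathcal M$ be the set of stationary laws of $(X_t,Y_t)_{t\in\mathbb Z}$ under which $X_1$ has conditional law $g$ given the past. The causal entropy rate is

$$\bar H(\mu)=H_\mu(Y_1\mid X_{\le1},Y_{\le0}).$$

Let $R_n$ be the stationary law obtained by repeating the first $n$ pairs periodically with a uniform shift. For a set $\Gamma$ of stationary laws, let $N_n(\Gamma)$ be the number of action sequences for which $R_n\in\Gamma$.

*Theorem 5:* Assume Equation 8.

(a) In every realization, almost surely, all open sets $O$ satisfy

$$\liminf_n\tfrac1n\log N_n(O)\ge\sup_{O\cap\mathcal M}\bar H.$$

(b) There is one realization in which, almost surely, all closed sets $C$ satisfy

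$$\limsup_n\tfrac1n\log N_n(C)\le\sup_{C\cap\mathcal M}\bar H.$$

(c) In that realization, the following holds almost surely. Let $\Gamma$ be closed and meet $\mathcal M$, and let $U$ be an open set containing the maximizers of $\bar H$ on $\Gamma\cap\mathcal M$. For all sufficiently small $\delta>0$, among the action sequences with $R_n$ within $\delta$ of $\Gamma$, the fraction with $R_n\notin U$ vanishes exponentially.

## V. Sharp Asymptotics for Finite-State Processes

### A. Background

A strongly connected graph has $e^{\lambda n+O(1)}$ paths of length $n$, where $\lambda$ is Shannon's capacity [18]. We now let a known process choose some of the edges.

Take a finite, strongly connected directed multigraph whose states are chance states or decision states. Each edge $e:i\to j$ has a real reward $r_e$. Edges leaving a chance state have positive probabilities $p_e$. Let $Z_n(i)$ be the causal count for paths of length $n$ from $i$, weighted by $w=\exp\sum r_e$. When all rewards vanish, it counts the action sequences allowed by the graph.

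We use the Perron–Frobenius theorem of [7]. It applies to a monotone map $f:\mathbb R^k\to\mathbb R^k$ that commutes with adding constants. Draw an edge $i\to j$ when $f_i\to\infty$ as the $j$th coordinate alone tends to infinity. If this graph is strongly connected, then $f(b)=b+\lambda$ for some vector $b$ and scalar $\lambda$.

Applied to the soft Bellman map, this gives numbers

$$d_e=r_e+b(j)-b(i)-\lambda$$

such that $\sum_ep_ed_e=0$ at chance states and $\sum_ee^{d_e}=1$ at decision states. At decision states, set $p_e=e^{d_e}$, which is the stationary maximum causal entropy policy. The resulting chain is irreducible. Write $\varpi$ for its stationary law, and write $\mathbb E_i$ and $\operatorname{Var}_i$ for moments of one step $e:i\to j$.

*Definition 5:* Let $\ell(i)=\mathbb E_id_e^2$ at chance states and $\ell(i)=0$ at decision states. The **dispersion** is

$$\sigma^2=\sum_i\varpi(i)\ell(i).$$

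Let $v$ solve the Poisson equation $v(i)+\sigma^2=\ell(i)+\mathbb E_iv(j)$. When $\sigma>0$, the **steering coefficient** is

$$\kappa=\frac1{8\sigma^2}\sum_{i\text{ decision}}\varpi(i)\operatorname{Var}_i v(j).\tag{9}$$

The function $v$ measures the excess variance of future luck. Thus $\kappa>0$ exactly when some decision affects this variance.

### B. The Expansion of the Causal Count

*Theorem 6:* Suppose $\sigma>0$. For every initial state, uniformly in $\xi\in\mathbb R$,

$$\Pr\big(\log Z_n>\lambda n+\kappa\log n+\sigma\sqrt n\,\xi\big)=\bar\Phi(\xi)+O\!\left(\frac1{\sqrt n\,(1+\xi^2)}\right).\tag{10}$$

In particular, $\mathbb E\log Z_n=\lambda n+\kappa\log n+O(1)$.

*Corollary 2:* Suppose $\sigma>0$ and fix $\epsilon\in(0,1)$.

(a) When all rewards vanish, the largest feedback code with error probability at most $\epsilon$ has

$$\log M=\lambda n+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+\kappa\log n+O(1).$$

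(b) The least bound on $\log w(z)-\log q(z)$ that a predictor $q$ can guarantee with probability $1-\epsilon$ against every policy is

$$\lambda n+\sigma\sqrt n\,\Phi^{-1}(1-\epsilon)+\kappa\log n+O(1).$$

(c) Let $\pi^*$ be the policy of Equation 1 for horizon $n$. Its divergence from the ordinary maximum entropy model $w/N_w$ satisfies

$$\min_{\text{realizations}}\ \mathbb E\sum_{z\in L(\omega)}\pi^*(z)\log\frac{\pi^*(z)}{w(z)/N_w(\omega)}=\kappa\log n+O(1).$$

The logarithmic term reflects the encoder's ability to seek variance when it is behind and avoid variance when it is ahead. Wagner, Shende, and Altuğ [24] used this idea to improve the $\sqrt n$ term for channels with optimal input distributions of different variances. Here the optimal policy is unique. The gain then falls to logarithmic order, and Equation 9 gives its exact coefficient.

Unlike the half-integer coefficients familiar from finite-blocklength theory [17], $\kappa$ varies continuously with the transition probabilities and can be arbitrarily large. In Section II-A, give the safe channel $k\ge2$ symbols and the risky channel $1$ or $k^2$. Measured per round,

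$$\lambda=\log(2k),\qquad\sigma^2=\tfrac12(\log k)^2,\qquad\kappa=\tfrac1{16}(\log k)^2.$$

## VI. Conclusion

Maximum causal entropy measures the number of feasible behaviors that remain available whatever hidden mechanism drives the known process. This number has exact coding and prediction meanings at every horizon, and it leads to causal versions of the classical concentration and conditional limit theorems. Theorem 6 covers additive weights and constraints expressed by a finite graph. We have not determined the logarithmic term under exact global moment constraints.

## Appendix A: Notational Conventions

Logarithms are natural. We write $P_\pi$ and $\mathbb E_\pi$ for interactions under a policy, and $\Pr$ and $\mathbb E$ for realizations and counts. Stationary laws carry a fixed metric for the weak topology, in which they form a compact space. The supremum of an empty set is $-\infty$.

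The standard normal density, distribution function, and tail are $\phi$, $\Phi$, and $\bar\Phi$. In Section V and its proofs, implied constants depend only on the graph, its probabilities and rewards, and $\epsilon$ where it appears.

## Appendix B: Proofs of the Theorems

A **split** of $M\ge0$ is a nonnegative vector $(M_c)$ with sum $M$.

*Lemma 1:* Let the variables $Z_c\ge0$ be nondecreasing, finitely valued functions of one uniform variable, and let $Z=\sum_cZ_c$. Every split satisfies

$$\sum_c\mathbb E\min\{Z_c,M_c\}\le\mathbb E\min\{Z,M\},\tag{11}$$

$$\min_c\Pr(Z_c>M_c)\le\Pr(Z>M)\le\max_c\Pr(Z_c>M_c).\tag{12}$$

Some split gives equality in Equation 11 and in the right inequality of Equation 12. It can be chosen integral if $M$ and all values of the $Z_c$ are integers.

*Proof:* Equation 11 holds pointwise. The events $\{Z_c>M_c\}$ are nested. The event $\{Z>M\}$ contains their intersection and is contained in their union, which gives Equation 12.

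The possible vectors $(Z_c)$, together with the zero vector, form a chain in the coordinatewise order. Join them by a continuous nondecreasing path and extend the path to infinity. In the integer case, use unit lattice steps. Let $(M_c)$ be the point of the path whose coordinates sum to $M$.

Almost surely, either $Z_c\ge M_c$ for all $c$, or $Z_c\le M_c$ for all $c$. Hence $\min\{Z,M\}=\sum_c\min\{Z_c,M_c\}$, and $Z_c>M_c$ implies $Z>M$. ∎

*Proof of Theorem 1:* A policy is described by the budgets $M\pi(h)$. A budget passes unchanged through a chance node and is split at a decision node. Choices in different subtrees can be made separately.

For (b), the optimal value at a node with budget $M\ge0$ is $\min\{M,w(z)\}$ at a leaf. At a chance node it is the average of the children's values. At a decision node it is the largest sum of the children's values over splits. By Lemma 1, $\mathbb E\min\{Z_h,M\}$ obeys the same recursion. This proves Equation 5.

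For a code, let $M_h$ be the number of messages whose policies agree with the path to $h$. These numbers are integer budgets. Conversely, any system of integer budgets is implemented by partitioning the messages at decision nodes. At each leaf the decoder can recover one consistent message, so its best success probability is

$$\frac1M\sum_zP(z)\min\{M_z,1_A(z)\}.$$

The integer case of Lemma 1 completes (b).

For (c), fix $q$ and give node $h$ the budget $Mq(h)$. The maximization over $\pi$ averages at chance nodes and takes maxima at decision nodes. Minimizing over $q$ adds a minimum over splits at each decision node. The value at a leaf with budget $M$ is $1\{w(z)>M\}$. By Lemma 1, $\Pr(Z_h>M)$ obeys the same recursion.

For (a), construct realizations of subtrees from the leaves upward. At a chance node, draw a child and use an independent realization of its subtree. At a decision node, draw one uniform variable and give each child the corresponding quantile as its count. Then draw each child's realization conditionally on that count. Each child's marginal law is preserved. The result is therefore a realization, and its count has the law of $Z_h$.

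In any realization, Equation 3 gives, for every policy,

$$\min\{N_w,M\}\ge\sum_{z\in L(\omega)}\min\{w(z),M\pi(z)\}.$$

Taking expectations and using Equation 5 yields $\mathbb E\min\{N_w,M\}\ge\mathbb E\min\{Z,M\}$. On the finitely many values involved, a nondecreasing concave function is a constant plus a nonnegative combination of functions $\min\{\cdot,M\}$. Equation 4 follows. ∎

*Proof of Theorem 2:* Let $t_h(j)$ be the supremum, over policies continued from $h$, of the probability that the whole path meets $\bigcup_{i\ge j}B_i$. Visits at or before $h$ are included. This function is nonincreasing in $j$, so it is the tail $\nu_h(\{j,j+1,\ldots,\infty\})$ of a law $\nu_h$ on $\{0,1,\ldots,\infty\}$.

At a chance node, $\nu_h=\sum_cP(c|h)\nu_c$. At a decision node, $t_h=\max_ct_c$, so $\nu_h$ stochastically dominates each $\nu_c$.

Draw a label $J$ for the root from its law and proceed downward.

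- At a chance node with label $k$, select child $c$ with probability $P(c|h)\nu_c(k)/\nu_h(k)$ and give it the label $k$.
- At a decision node, label each child using a coupling of $\nu_h$ and $\nu_c$ under which the label does not increase.

Responses at unreached nodes are arbitrary. Induction on depth gives

$$\Pr(h\text{ is reachable and has label }k)=P(h)\nu_h(k).$$

Summing over $k$ shows that this is a realization.

If $h\in B_i$, then $t_h(i)=1$. So, almost surely, every reachable node of $B_i$ has label at least $i$. Labels never increase, so the existence of such a node forces $J\ge i$. Finally, $\Pr(J\ge j)=t_{\mathrm{root}}(j)\le\sum_{i\ge j}\epsilon_i$. ∎

*Proof of Corollary 1:* Let $q_i$ attain Equation 6, and apply Theorem 2 to $B_i=\{z:w_i(z)>M_iq_i(z)\}$. If no node of $B_i$ is reachable, then $N_{w_i}\le M_i$ by Equation 3. ∎

*Proof of Theorem 3:* Put $t=D\sqrt{\frac12\log(2/\epsilon)}$. By Hoeffding's lemma applied at successive chance nodes, $\mathbb E_\pi e^{s\Lambda}\le e^{s^2D^2/8}$ for every policy and every real $s$. Hence $P_\pi(|\Lambda|>t)\le\epsilon$.

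Equation 2 gives $-\log\pi^*(z)=H^*-\theta^{\mathrm T}(F(z)-f)+\Lambda(z)$. Therefore

$$e^{-H^*-\Delta}\le\pi^*(z)\le e^{-H^*+\Delta}\quad\text{on }A\cap\{|\Lambda|\le t\}.\tag{13}$$

For (a), the reachable leaves outside this set have expected $\pi^*$-mass at most $2\epsilon$. By Markov's inequality, the reachable leaves inside it have mass at least $1/2$, except with probability $4\epsilon$. Equation 13 then bounds their number from below.

For (b), use $q=\pi^*$ and $M=e^{H^*+\Delta}$ in Equation 6. By Equation 13, the event there implies $|\Lambda|>t$.

For (c), apply Theorem 2 to the sets $\{|\Lambda_i|>t_i\}$. Except with probability $\sum_i\epsilon_i$, Equation 13 holds on all reachable feasible leaves of all tasks. Except with further probability $2\sum_i\epsilon_i$, these leaves have $\pi^*$-mass between $1/2$ and $1$ in each task. Summing Equation 13 gives the bounds on $N_A$. Multiplying those bounds by Equation 13 gives Equation 7. ∎

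*Proof of Theorem 4:* Fix the tapes. A **type** is a family of nonnegative integers $n_h$, indexed by the nodes of the episode tree, with the following properties. The root has count $n$. At a decision node, the children's counts sum to $n_h$. At a chance node, $n_c$ is the number of occurrences of $c$ among the first $n_h$ tape entries. There are polynomially many types.

An action sequence determines, at each decision node, the list of successive choices made there. Conversely, take any type and any ordering of each of these lists. Reading the lists and tapes for $n$ episodes visits each node $h$ exactly $n_h$ times, by induction on depth. With $\nu(h)=n_h/n$, the number of action sequences of this type is therefore

$$\prod_{h\text{ decision}}\frac{n_h!}{\prod_cn_c!}=e^{nH(\nu)+O(\log n)},\qquad H(\nu)=-\sum_{h\text{ decision}}\sum_c\nu(c)\log\frac{\nu(c)}{\nu(h)}.$$

The function $H$ is continuous, and $H(P_\pi)$ is the causal entropy of $\pi$.

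By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the symbol counts in all tape prefixes of length at most $n$ are within $O(\sqrt{n\log n})$ of their means. Induction on depth then gives two facts. Every type is within $O(\sqrt{\log n/n})$ of $P_\pi$, where $\pi(c|h)=n_c/n_h$ at visited nodes. Conversely, rounding from the root downward places a type within that distance of any given $P_\pi$.

Thus some feasible types converge to $P_{\pi^*}$, and every limit of feasible types is a distribution $P_\pi\in\Gamma$. This proves (a). By compactness and uniqueness, feasible types outside any fixed neighborhood of $P_{\pi^*}$ eventually have $H(\nu)\le H^*-\eta$ for some $\eta>0$. The type of a uniform feasible sequence therefore converges in probability to $P_{\pi^*}$.

Given its type, the lists are independent uniform orderings. At each node with $P_{\pi^*}(h)>0$, their first $m$ entries converge in law to independent draws from $\pi^*(\cdot|h)$. The policy $\pi^*$ visits only such nodes, and the first $m$ episodes read at most $m$ entries of each list. This proves (b). Bounded convergence gives the averaged statement. ∎

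*Proof of Theorem 5:* For (a), fix $\mu\in O\cap\mathcal M$ and a block length $L$. We build a policy using the coupling of Harris [10].

At the start of each block, draw a fresh virtual past from $\mu$. At each step, couple the real symbol $x$ maximally with a virtual symbol $\tilde x$ drawn from $g$ given the virtual past. Then draw $y$ from its conditional law under $\mu$ given $\tilde x$ and the virtual past, and append it to both histories. The real interaction has law $P_\pi$ for some policy $\pi$. The virtual blocks, with their pasts, are independent and distributed according to $\mu$.

After the start of a block or a disagreement, the probability of no further disagreement in that block is at least $1/K=\prod_{k\ge0}(1-\gamma_k)>0$. Each block therefore has at most $K$ disagreements in conditional expectation.

By the strong law for bounded martingale differences, all limit points of the frequency of a word of length $k$ are almost surely within $k(K+2)/L$ of its probability under $\mu$. For large $L$, it follows that $R_n\in O$ eventually, almost surely.

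Let $I_n$ be the sum of the negative logarithms of the conditional probabilities used to draw $y_1,\ldots,y_n$. The strong law over blocks gives $I_n/n\to\bar H(\mu)$. The process $\pi(z_{1:n})e^{I_n}$ is a nonnegative supermartingale of mean at most one, so it is almost surely bounded. Hence, for each $\eta>0$, the event

$$E_n=\big\{R_n\in O,\ \pi(z_{1:n})\le e^{-n(\bar H(\mu)-\eta)}\big\}$$

holds eventually, $P_\pi$-almost surely.

Now play $\pi$ against any realization. By Fubini's theorem, for almost every $\omega$, the reachable part of $E_n$ has $\pi$-mass tending to one. Thus $N_n(O)\ge\frac12e^{n(\bar H(\mu)-\eta)}$ eventually. To obtain all open sets at once, use a countable base, a maximizing sequence of laws in each base set, and rational $\eta$.

For (b), let $a$ be a word of $k$ pairs and let $x$ be a symbol. Define

$$D_n^{a,x}=\sum_{t=k+1}^n1\{z_{t-k:t-1}=a\}\big(1\{x_t=x\}-g(x|\text{past at }t)\big).$$

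Under every policy, $|D_n^{a,x}|>n^{2/3}$ has probability at most $2e^{-2n^{1/3}}$. Enumerate the pairs $(a,x)$. Let $B_n$ contain the histories of length $n$ at which this inequality holds for one of the first $n$ pairs. The bounds $2ne^{-2n^{1/3}}$ are summable. Theorem 2 therefore gives a realization in which, almost surely, only finitely many $B_n$ contain a reachable node. Fix such an $\omega$.

Since $g$ is continuous, $\mathcal M$ is the closed set defined by the equations

$$\mathbb E_\mu\big[1\{\text{the past ends in }a\}\big(1\{X_1=x\}-g(x|\text{past})\big)\big]=0.$$

At $\mu=R_n$, the left side differs from $D_n^{a,x}/n$ by $O(1/n)$, by Equation 8. Hence every limit point of reachable laws $R_n$, as $n\to\infty$, lies in $\mathcal M$. Each $\mu\notin\mathcal M$ thus has a neighborhood whose count is eventually zero.

For $\mu\in\mathcal M$ and $\eta>0$, choose a strictly positive finite-memory policy $q$ whose expected log-loss per step under $\mu$ is below $\bar H(\mu)+\eta$. The same strict inequality holds on a neighborhood of $\mu$. Every sequence with $R_n$ in that neighborhood has

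$$q(z)\ge e^{-n(\bar H(\mu)+\eta)-O(1)}.$$

By Equation 3, at most $e^{n(\bar H(\mu)+\eta)+O(1)}$ such sequences are reachable. Cover $C$ by finitely many neighborhoods of these two kinds and let $\eta\to0$.

For (c), note that $\bar H$ is an infimum of continuous finite-memory conditional entropies, so it is upper semicontinuous. As $\delta\downarrow0$, the closed $\delta$-neighborhoods of $\Gamma$ with $U$ removed decrease to $\Gamma\setminus U$. By compactness, for small $\delta$ the supremum of $\bar H$ on their intersection with $\mathcal M$ is strictly below $\max_{\Gamma\cap\mathcal M}\bar H$. Apply (b) to this set and (a) to the open $\delta$-neighborhood of $\Gamma$. ∎

*Proof of Theorem 6:* We enclose the tail of $\log Z_n$ between two explicit comparison functions.

**Step 1: The recursion.** Put

$$T_\tau(i,u)=\Pr\big(\log Z_\tau(i)>\lambda\tau+b(i)+u\big).$$

At a chance state, Definition 2 gives

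$$T_\tau(i,u)=\mathbb E_iT_{\tau-1}(j,u-d_e).\tag{14}$$

At a decision state, take any numbers $\eta_e$ with $\mathbb E_ie^{\eta_e}=1$. Splitting the threshold in proportions $p_ee^{\eta_e}$ and using Equation 12 gives

$$\min_eT_{\tau-1}(j,u+\eta_e)\le T_\tau(i,u)\le\max_eT_{\tau-1}(j,u+\eta_e).\tag{15}$$

**Step 2: The comparison functions.** Irreducibility and Equation 9 give functions $\alpha,\beta$ and a constant $\mu$ such that

$$\alpha(i)-\mu=\mathbb E_i\alpha(j)-1\{i\text{ chance}\}\,\mathbb E_i\big[\tfrac16d_e^3+\tfrac12v(j)d_e\big],$$

$$\beta(i)+\kappa\sigma^2=\mathbb E_i\beta(j)+1\{i\text{ decision}\}\,\tfrac18\operatorname{Var}_iv(j).$$

Fix a sign $\varsigma=\pm1$ and define

$$s=\sigma\sqrt\tau,\qquad\xi=\frac{u-\kappa\log\tau+\varsigma\tau^{-1/8}}s,\qquad\psi(\xi)=\frac1{1+\xi^2},\qquad a=\kappa+\frac\mu{\sigma^2},$$

$$G=\bar\Phi(\xi)+\frac as(\xi^2-1)\phi(\xi)+\varsigma\tau^{-3/4}\psi(\xi),\qquad W=\frac{\xi^2\phi(\xi)}{s^3},$$

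$$\Psi^\varsigma_\tau(i,u)=G+\tfrac12v(i)G''+\alpha(i)G'''+\beta(i)W.$$

Primes on $G$ denote derivatives in $u$, and primes on $\psi$ denote derivatives in $\xi$. Throughout, $\tau$ is large. The notation $\tilde O$ hides powers of $\log\tau$. A quantity is called **negligible** if it is $\tilde O(\tau^{-2}\psi(\xi))$, uniformly in $u$.

Any polynomial times $\phi$ is $O(\psi)$. So is any function obtained from $\psi$ by applying $\partial_\xi$ and $\xi\partial_\xi$. Consequently,

$$\partial_\tau^k\partial_u^lG=O(\tau^{-k-l/2}\psi)\quad(k+l\ge1),\qquad\partial_\tau^k\partial_u^lW=O(\tau^{-3/2-k-l/2}\psi).\tag{16}$$

Bounded changes in $\tau$ and $u$ change $\psi$ by a bounded factor. These bounds therefore control all Taylor remainders below.

**Step 3: Range and slope.** Let $\xi_\tau>1$ solve $\phi(\xi_\tau)=\tau^{-3/4}\psi(\xi_\tau)$. Then $\xi_\tau\to\infty$ and $\xi_\tau\le\log\tau$. We claim that

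$$\begin{aligned}&\Psi^+\ge0\text{ everywhere},&&\Psi^+\ge1\text{ for }\xi<-\xi_\tau,\\ &\Psi^-\le1\text{ everywhere},&&\Psi^-\le0\text{ for }\xi>\xi_\tau.\end{aligned}\tag{17}$$

Consider $\Psi^+$. We have $\Psi^+-G=O(\tau^{-1}\psi)$. The term containing $a$ is at most $\bar\Phi(\xi)$ in absolute value when $|\xi|\le\xi_\tau$. It is $o(\tau^{-3/4}\psi)$ when $|\xi|\ge\xi_\tau$, because $\xi^2\phi/\psi$ decreases in $|\xi|$ there. This proves nonnegativity.

For $\xi<-\xi_\tau$, we also have $\Phi(\xi)\le\phi(\xi)/|\xi|=o(\tau^{-3/4}\psi)$, so $\Psi^+\ge1$. The same estimates, applied to $1-\Psi^-$ with $\xi$ reflected, give the second line of Equation 17.

Next put $\vartheta=\phi+\tau^{-3/4}|\psi'|$. Any polynomial times $\phi$ is $\tilde O(\vartheta)$, as one sees by separating $|\xi|\le\log\tau$ from its complement. Also $\tau^{-3/4}\psi^{(l)}=O(\vartheta)$ for $l\ge1$. Hence

$$s^2G'',\ s^3G''',\ s^3W=\tilde O(\vartheta),\qquad-sG'=\phi-\varsigma\tau^{-3/4}\psi'+o(\vartheta).\tag{18}$$

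If $\varsigma\xi\ge0$, the last expression is $(1+o(1))\vartheta$. If $|\xi|\le\xi_\tau$, then $\tau^{-3/4}|\psi'|\le\phi/2$. This is clear for $|\xi|\le4$, and otherwise follows from $|\psi'|\le\psi/2$. Therefore

$$-sG'\ge\vartheta/4\quad\text{whenever }\varsigma\xi\ge-\xi_\tau.\tag{19}$$

In this region, $G''^2/|G'|-W$ is negligible. To see this, write $s|G'|=\phi+e_1$ and $s^2G''=\xi\phi+e_2$. Both $e_k$ and $\xi e_k$ are $O(\tau^{-1/2}\psi)$. The ratio $\rho=sG''/|G'|$ is $\tilde O(1)$, and

$$s^3G''^2/|G'|=\rho(\xi\phi+e_2)=\xi^2\phi+\xi(e_2-\rho e_1)+\rho e_2.$$

**Step 4: One step of the recursion.** Define

$$R=\partial_\tau G-\tfrac12\sigma^2G''+\mu G'''-\kappa\sigma^2W.$$

At a chance state, Taylor expansion and $\mathbb E_id_e=0$ give, up to negligible terms,

$$\begin{aligned}\mathbb E_i\Psi_{\tau-1}(j,u-d_e)={}&G-\partial_\tau G+\tfrac12\mathbb E_i[d_e^2+v(j)]\,G''\\&+\mathbb E_i\big[\alpha(j)-\tfrac16d_e^3-\tfrac12v(j)d_e\big]G'''+\mathbb E_i\beta(j)\,W.\end{aligned}$$

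By the three Poisson equations, the right side equals $\Psi_\tau(i,u)-R$.

At a decision state with $\varsigma\xi\ge-\xi_\tau$, set

$$D_e=\Psi_\tau(j,u)-\mathbb E_i\Psi_\tau(j,u),\qquad\eta_e=\frac{D_e}{|G'|}-\log\mathbb E_ie^{D_e/|G'|}.$$

Then $\mathbb E_ie^{\eta_e}=1$. By Equations 18 and 19, both $D_e/|G'|$ and $\eta_e$ are $\tilde O(\tau^{-1/2})$. Using $G'<0$ and $\mathbb E_iD_e=0$, we obtain for every edge, up to negligible terms,

$$\begin{aligned}\Psi_{\tau-1}(j,u+\eta_e)&=\Psi_\tau(j,u)-\partial_\tau G+\eta_eG'\\&=\mathbb E_i\Psi_\tau(j,u)-\partial_\tau G+|G'|\log\mathbb E_ie^{D_e/|G'|}\\&=\mathbb E_i\Psi_\tau(j,u)-\partial_\tau G+\frac{\mathbb E_iD_e^2}{2|G'|}\\&=\mathbb E_i\Psi_\tau(j,u)-\partial_\tau G+\tfrac18\operatorname{Var}_iv(j)\,W\\&=\Psi_\tau(i,u)-R.\end{aligned}$$

The fourth line uses $D_e=\frac12(v(j)-\mathbb E_iv(j))G''+\tilde O(\vartheta/s^3)$ and the end of Step 3. The last line uses the Poisson equations.

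**Step 5: The sign of $R$.** For a smooth function $f$ and a constant $k$,

$$\big(\partial_\tau-\tfrac12\sigma^2\partial_u^2\big)\big[\tau^{-k}f(\xi)\big]=\tau^{-k-1}\big(-kf-\tfrac12\xi f'-\tfrac12f''\big)-\Big(\frac\kappa\tau+\frac\varsigma8\tau^{-9/8}\Big)\frac{\tau^{-k}f'}s.$$

The first bracket on the right vanishes for $f=\bar\Phi$ and $k=0$. It equals $f$ for $f=(\xi^2-1)\phi$ and $k=1/2$. Also $G'''=-(\xi^2-1)\phi/s^3$ up to a negligible term. Collecting terms gives, again up to negligible terms,

$$R=(a\sigma^2-\mu-\kappa\sigma^2)\frac{(\xi^2-1)\phi}{s^3}+\varsigma\Big(\frac{\tau^{-13/8}\phi}{8\sigma}+\tau^{-7/4}\chi\Big),$$

where

$$\chi=-\tfrac34\psi-\tfrac12\xi\psi'-\tfrac12\psi''=\tfrac14\psi+O(\psi^2).$$

The first term of $R$ vanishes by the choice of $a$. Outside a fixed interval, $\chi\ge\psi/8$. Inside that interval, the term of order $\tau^{-13/8}$ dominates. Thus $\varsigma R\ge\tau^{-7/4}\psi/10$ for all $u$. For $\tau$ at least some fixed $\tau_0$, this exceeds all the negligible errors in Step 4.

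**Step 6: Induction.** We show that, for some constant $C$ and all $\tau\ge\tau_0$,

$$T_\tau(i,u+C)\le\Psi^+_\tau(i,u),\qquad T_\tau(i,u-C)\ge\Psi^-_\tau(i,u).$$

At $\tau_0$, this follows from Equation 17 for large $C$, because $\log Z_{\tau_0}$ is bounded. For the inductive step, Equation 17 handles $\varsigma\xi<-\xi_\tau$. Elsewhere, insert the hypothesis into Equation 14 or Equation 15 and apply Steps 4 and 5.

Both comparison functions equal $\bar\Phi(\xi)+O(\tau^{-1/2}\psi)$. A bounded shift in $u$ changes $\xi$ by $O(\tau^{-1/2})$. This proves Equation 10. Integrating its error over $\xi$ and multiplying by $\sigma\sqrt n$ gives the statement about the mean. ∎

*Proof of Corollary 2:* Let $E$ be an independent standard exponential variable. By Theorems 1(b) and 6, the best success probability is

$$\Pr(\log Z_n+E>\log M)=\bar\Phi\Big(\frac{\log M-\lambda n-\kappa\log n}{\sigma\sqrt n}\Big)+O(n^{-1/2}).$$

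Inverting this relation gives (a). By Theorem 1(c), the quantity in (b) is the $(1-\epsilon)$-quantile of $\log Z_n$, which Equation 10 determines up to $O(1)$.

For (c), Equation 2 and $\mathbb E_{\pi^*}\Lambda=0$ show that the expected divergence equals $\mathbb E\log N_w-V_0$. By Theorem 1(a), its minimum is $\mathbb E\log Z_n-V_0$. The soft Bellman map is monotone, commutes with adding constants, and sends $b$ to $b+\lambda$. Hence $V_0=\lambda n+O(1)$, and Theorem 6 completes the proof. ∎

## Appendix C: Alternative Counting Approaches

The lower bounds on the count in Theorems 3 and 5 hold in every realization. The concentration statements do not. The example of Section II-A shows how other ways of counting distort the known process. In the table, the last column is the frequency with which the risky channel offers four symbols when it is used, in a typical counted sequence.

| Way of counting | Growth per round | Use of risky channel | Lucky outcomes |
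|---|---|---|---|
| All transcripts equally | $7$ | $5/7$ | $4/5$ |
| Transcripts weighted by $P(z)$ | $9/2$ | $5/9$ | $4/5$ |
| One fixed coin per round | $\sqrt{18}$ | $1/2$ | $2/3$ |
| Tape realization | $4$ | $1/2$ | $1/2$ |

In the first three rows, the counted sequences favor lucky outcomes, so the fair coin no longer appears fair. Only the last row agrees with the known process, and its growth rate is that of maximum causal entropy.
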